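Claude

*Autonomous unpublished manuscript*

Research Article

# Sharp Pairwise Remainders in Xu's Inequality and in a Hybrid Projection Algorithm for Finite Families of Closed Quasi-ϕ-Nonexpansive Mappings

The convergence theorem of Phuangphoo and Kumam for two finite families of mappings rests on a three-point form of Xu's inequality in which two of the three pairwise remainders are subtracted. We show that no positive multiple of the third remainder can be subtracted in general if the function $g$ of Xu's inequality is kept. More generally, for any number of points, we determine all nonnegative combinations of pairwise remainders that are valid in every uniformly convex space for every such $g$. They are described by one semidefinite condition. The same condition decides whether these remainders can always be used to deepen the cuts of the hybrid projection algorithm for closed mappings. In particular, the usual remainders can be subtracted along the edges of a graph, for all weights, exactly when the graph has no triangle. For $g(t)=at^q$ with $q\ge2$, all remainders can always be subtracted if and only if $q=2$, and we find the best factor for $q\ge10$.

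## 1. Introduction

All Banach spaces below are real. Let $C$ be a nonempty closed convex subset of a smooth, strictly convex and reflexive space $E$, let $J:E\to E^*$ be the normalized duality mapping, and put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2. \tag{1}$$

A mapping $T:C\to E$ is *quasi-ϕ-nonexpansive* if its fixed point set $F(T)$ is nonempty and $\phi(p,Tx)\le\phi(p,x)$ for all $p\in F(T)$ and $x\in C$. It is *closed* if its graph is closed.

For a bifunction $\Theta:C\times C\to\mathbb R$, we write $\mathrm{EP}(\Theta)$ for the set of $z\in C$ such that $\Theta(z,y)\ge0$ for all $y\in C$. The variational inequality for a continuous monotone mapping $A:C\to E^*$ is the case $\Theta(z,y)=\langle y-z,Az\rangle$.

In 1991, Xu [1] established the following inequality; see also Zălinescu [2].

**Theorem X.** *For every uniformly convex Banach space $X$ there is a continuous, strictly increasing, convex function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that*

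$$\|\lambda x+(1-\lambda)y\|^2\le\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)g(\|x-y\|) \tag{2}$$

*whenever $\|x\|,\|y\|\le1$ and $0\le\lambda\le1$.*

We call any such $g$ a *Xu function* of $X$. On the ball of radius $r$, one uses $r^2g(t/r)$ instead.

In 2004, Cho et al. [3] extended (2) to three points, and in 2010, Chang et al. [4] extended it to countably many. These versions subtract the remainder of a single pair. Averaging them gives several remainders, but divides each by their number. For powers of the $L^p$ norm, inequalities involving all pairs go back to Williams and Wells [5].

In 2013, Phuangphoo and Kumam [6] used the shrinking projection method [7] to extend a theorem of Zegeye and Shahzad [8] from one family of mappings to two. Resolvents, the projection $\Pi$ and conditions (A1)–(A4) are recalled in Section 2.

**Theorem PK.** *Let $E$ be uniformly smooth and strictly convex, with the Kadec–Klee property. Let $T_n$ and $S_n$ run cyclically through two finite families of closed quasi-ϕ-nonexpansive mappings. Let $K_n$ and $R_n$ be the resolvents, with parameter $r_n\ge a>0$, of continuous monotone mappings and of bifunctions satisfying (A1)–(A4), also taken cyclically from finite families. Suppose that the set $\Omega$ of common solutions is nonempty and bounded. If $\alpha,\beta,\gamma>0$ have sum $1$ and $x_0\in C_0=C$, then the sequence given by*

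$$\begin{aligned}
y_n&=J^{-1}(\alpha Jx_n+\beta JT_nK_nx_n+\gamma JS_nR_nx_n),\\
C_{n+1}&=\{z\in C_n:\phi(z,y_n)\le\phi(z,x_n)\},\qquad x_{n+1}=\Pi_{C_{n+1}}x_0
\end{aligned} \tag{3}$$

*converges strongly to $\Pi_\Omega x_0$.*

Closedness is not listed in [6, Theorem 13], but it is used in the proof. The step that accommodates the second family is [6, (73)]. It says that, for $p\in\Omega$,

$$\phi(p,y_n)\le\phi(p,x_n)-\alpha\beta g(\|Jx_n-JT_nK_nx_n\|)-\alpha\gamma g(\|Jx_n-JS_nR_nx_n\|), \tag{4}$$

where $g$ satisfies (2) on a ball of $E^*$ containing the points involved. Unlike the inequalities of [3, 4], it subtracts two remainders in full. In a Hilbert space, with $g(t)=t^2$, the third remainder $\beta\gamma g(\|JT_nK_nx_n-JS_nR_nx_n\|)$ can be subtracted as well. It is natural to ask how far (4) can be improved in a Banach space, and what takes its place when there are more families.

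To state the answer, let $m\ge2$, let $\alpha_1,\dots,\alpha_m>0$ have sum $1$, and let $c_{ij}=c_{ji}\ge0$ for $i\ne j$. We prove in Theorem 6 that

$$\Big\|\sum_i\alpha_i\xi_i\Big\|^2\le\sum_i\alpha_i\|\xi_i\|^2-\sum_{i<j}c_{ij}\,g(\|\xi_i-\xi_j\|) \tag{5}$$

holds on the unit ball of every uniformly convex space, for every Xu function $g$, if and only if

$$\sum_{i<j}c_{ij}(u_i+u_j)^2\le\sum_i\alpha_iu_i^2\qquad\text{for all }u\in\mathbb R^m. \tag{6}$$

We call $(c_{ij})$ *admissible* if (6) holds. The condition for a Hilbert space is the same, with $u_i-u_j$ in place of $u_i+u_j$. The main work is the construction of spaces which show that the plus sign is necessary.

It follows that (4) is valid and that none of its three coefficients $\alpha\beta$, $\alpha\gamma$, $0$ can be increased. We also move the remainders into the definition of $C_{n+1}$, as Marino and Xu [9] did for one mapping in a Hilbert space. The resulting algorithm always converges if (6) holds, and otherwise it can lose all solutions at the first step (Theorem 7). Finally, we treat Xu functions of power type (Theorem 8).

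## 2. Preliminaries

The weights $\alpha_i$ and the array $(c_{ij})$ are always as in Section 1. For a function $f$ and $\lambda\in(0,1)$, we write $\mu=1-\lambda$ and

$$\begin{aligned}
\Gamma_f(\xi_1,\dots,\xi_m)&=\sum_i\alpha_if(\xi_i)-f\Big(\sum_i\alpha_i\xi_i\Big),\\
G_f(x,y;\lambda)&=\lambda f(x)+\mu f(y)-f(\lambda x+\mu y).
\end{aligned} \tag{7}$$

We omit the subscript when $f=\|\cdot\|^2$. If $z=\lambda x+\mu y$ and $\bar f=\lambda f(x)+\mu f(y)$, then

$$G_{f^2}(x,y;\lambda)=\lambda\mu(f(x)-f(y))^2+(\bar f+f(z))(\bar f-f(z)). \tag{8}$$

Expanding (1) gives, for $p\in E$ and $\xi_i\in E^*$,

$$\phi\Big(p,J^{-1}\sum_i\alpha_i\xi_i\Big)=\sum_i\alpha_i\phi(p,J^{-1}\xi_i)-\Gamma(\xi_1,\dots,\xi_m). \tag{9}$$

The space $E$ has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. In Lemmas 1–3, $E$ is uniformly smooth and strictly convex and has this property. Then $E^*$ is uniformly convex and smooth, and both $J$ and $J^{-1}$ are norm continuous; see [10].

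**Lemma 1** (Alber [11]). *For $x\in E$, the function $\phi(\cdot,x)$ has a unique minimizer $\Pi_Cx$ on $C$, and $\phi(y,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(y,x)$ for all $y\in C$.*

We impose the usual conditions on a bifunction $\Theta$. For all $x,y,z\in C$:

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2** (Takahashi and Zembayashi [12]). *Let $\Theta$ satisfy (A1)–(A4), and let $r>0$. For each $x\in E$ there is exactly one point $Rx\in C$ such that*

$$\Theta(Rx,y)+\frac1r\langle y-Rx,JRx-Jx\rangle\ge0\qquad\text{for all }y\in C.$$

*This resolvent satisfies $\phi(p,Rx)+\phi(Rx,x)\le\phi(p,x)$ for all $p\in\mathrm{EP}(\Theta)$.*

**Lemma 3.** *If $a_n\to x$ and either $\phi(a_n,b_n)\to0$ or $\phi(b_n,a_n)\to0$, then $b_n\to x$.*

*Proof.* We have $\phi(a,b)=\phi_*(Jb,Ja)$, where $\phi_*$ is the functional (1) of $E^*$. In a uniformly convex smooth space, if this functional tends to zero along two sequences, one of which is bounded, then their difference tends to zero [13]. Thus $Ja_n-Jb_n\to0$, and the continuity of $J$ and $J^{-1}$ gives the claim. □

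The next lemma is needed only for Theorem 8.

**Lemma 4.** *For each $q>2$ there is $C_q>2$ such that*

$$(\lambda-\lambda^q)a^q+(\mu-\mu^q)b^q\ge C_q\lambda\mu\Big(\frac{a+b}2\Big)^q \tag{10}$$

*for all $a,b\ge0$ and $\lambda\in(0,1)$. For $q\ge10$, one can take $C_q=4(1-2^{1-q})$.*

*Proof.* Put $k=q-1$ and $h(t)=((1-t)/(1-t^k))^{1/2}$. The left side of (10), divided by $\lambda\mu$, is $h(\lambda)^{-2}a^q+h(\mu)^{-2}b^q$. We may assume that $\lambda\le\mu$. The function $h^{-2}$ is increasing and at least $1$, so $h(\mu)^{-2}\ge H:=h(1/2)^{-2}>1$. The minimum of $a^q+Hb^q$ subject to $a+b=2$ exceeds $2$, which proves the first claim.

Now let $k\ge9$. We show that

$$h(\lambda)+h(\mu)\le2h(1/2)=\big(2/(1-2^{-k})\big)^{1/2}. \tag{11}$$

With $u=1/(1-t)$ and $v=kt^{k-1}/(1-t^k)$, differentiation gives

$$\frac{4h''}{h}=\Big(\frac{2(k-1)v}{t}-u^2\Big)+v(3v-2u).$$

For $0<t\le2/3$, monotonicity in $t$ and then in $k$ gives

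$$2k(k-1)t^{k-2}(1-t)^2+t^k\le\Big(\frac{k(k-1)}2+1\Big)\Big(\frac23\Big)^k\le37\Big(\frac23\Big)^9<1.$$

Hence the first term in $4h''/h$ is negative. Since $tu\le2$, this also gives $v\le u/(k-1)$, so the second term is negative too. Thus $h$ is concave on $(0,2/3]$, and (11) holds for $\mu\le2/3$.

Suppose that $\mu\ge2/3$, and put $s=\mu-\lambda\ge1/3$. By the arithmetic-geometric mean inequality,

$$h(t)^2\le\frac{1-t}{1-t^9}=1-t+\frac{t^9}{1+t+\dots+t^8}\le1-t+\frac{t^5}9.$$

So $h(\lambda)^2\le P:=\mu+\lambda^5/9$ and $h(\mu)^2\le Q:=\lambda+\mu^5/9$. Since $\mu^5-\lambda^5\le s$, we have $P-Q\ge8s/9$, and

$$4(P+Q-1)=\frac{1+10s^2+5s^4}{36}\le\frac23s^2\le(P-Q)^2.$$

This says that $4PQ\le(2-P-Q)^2$. As $P+Q<2$, we get $\sqrt P+\sqrt Q\le\sqrt2$, which proves (11).

Finally, Hölder's inequality and the convexity of $t^{q/3}$ give

$$h(\lambda)^{-2}a^q+h(\mu)^{-2}b^q\ge\frac{(a^{q/3}+b^{q/3})^3}{(h(\lambda)+h(\mu))^2}\ge4(1-2^{-k})\Big(\frac{a+b}2\Big)^q.\qquad\square$$

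The last lemma is our main construction. It turns a counterexample for a convex function on a simplex into a counterexample for the square of a norm. In $\mathbb R^m$, let $e_1,\dots,e_m$ be the standard basis, $\Delta$ its convex hull and $\|\cdot\|_2$ the Euclidean norm. Put $\sigma(x)=\sum_ix_i$ and $V=\ker\sigma$.

**Lemma 5.** *Let $|\cdot|$ be a seminorm on $\mathbb R^m$ which is a norm on $V$ and satisfies $|e_i|<1$ for all $i$. Let $f:\mathbb R^m\to[0,\infty)$ be convex and continuously differentiable. Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and convex, with $\psi(0)=0$ and $\psi(t)/t^2$ nondecreasing. Suppose that*

$$G_f(x,y;\lambda)\ge\lambda\mu\,\psi(|x-y|)\qquad(x,y\in\Delta,\ 0<\lambda<1), \tag{12}$$

$$\Gamma_f(e_1,\dots,e_m)<\sum_{i<j}c_{ij}\psi(|e_i-e_j|). \tag{13}$$

*Then there are a smooth, strictly convex norm $\|\cdot\|$ on $\mathbb R^m$, constants $A,B,\tau>0$ and a basis $\xi_1,\dots,\xi_m$ in its unit ball such that*

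1. *$A\psi(Bt)+\tau t^2$ is a Xu function for this norm;*
2. *$\Gamma(\xi_1,\dots,\xi_m)<\sum_{i<j}c_{ij}A\psi(B\|\xi_i-\xi_j\|)$;*
3. *the linear functional $p$ defined by $2p(\xi_i)=\|\xi_i\|^2$ for all $i$ has norm less than $1$.*

*Proof.* We choose four small parameters, in the order $\eta,\delta,\varepsilon,\zeta$.

*Step 1. An auxiliary norm.* For $0<\eta<1/10$, put $v_i=(1-\eta)e_i+(\eta/m)(1,\dots,1)$, and let $\Delta'$ be the convex hull of these points. By (13), we can fix $\eta$ so that

$$\Gamma_f(v_1,\dots,v_m)<\sum_{i<j}c_{ij}\,\psi\big((1-5\eta)(1-\eta)^2|e_i-e_j|\big). \tag{14}$$

Put $L=m/\eta$ and

$$Q_0(x)=|x|^2+\delta\|x\|_2^2,\qquad Q_i(x)=\sigma(x)^2-\delta L\sigma(x)x_i+\delta\|x\|_2^2\quad(1\le i\le m).$$

Fix $\delta>0$ such that $\delta L^2\le2$, $\max_i|e_i|^2+\delta\le1$, and $Q_0\le(1+\eta)^2|\cdot|^2$ on $V$. For $i\ge1$, completing the square shows that $Q_i-\frac\delta2\|\cdot\|_2^2$ is positive semidefinite. Hence $M=\max_{0\le i\le m}\sqrt{Q_i}$ is a norm, and it has the following properties.

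- (a) $M^2-\frac\delta2\|\cdot\|_2^2$ is convex.
- (b) $|v|\le M(v)\le(1+\eta)|v|$ for $v\in V$.
- (c) $M\le2$ on $\Delta$, and $M\le1$ on $\Delta'$.
- (d) If $x\notin(0,\infty)^m$, then $\sigma(x)\le\rho M(x)$, where $\rho=(1+\delta/m)^{-1/2}<1$.

For (c), note that $Lx_i\ge1\ge\|x\|_2^2$ on $\Delta'$. For (d), if $\sigma(x)>0$ and $x_i\le0$, then $Q_i(x)\ge\sigma(x)^2+\delta\|x\|_2^2\ge(1+\delta/m)\sigma(x)^2$.

*Step 2. Insertion of $f$.* Define

$$\Phi(x)=\max_{y\in\Delta}\big\{\sigma(x)f(y)+\langle\nabla f(y),x-\sigma(x)y\rangle\big\}.$$

This function is sublinear, and $\Phi(ay)=af(y)$ for $a\ge0$ and $y\in\Delta$. Choose $K>0$ with $|\Phi(x)-\Phi(y)|\le KM(x-y)$ for all $x,y$. For $0<\varepsilon K\le\min\{\eta,(1-\rho)/2\}$, put

$$P=\sigma+\varepsilon\Phi,\qquad N(x)=\max\{M(x),P(x),P(-x)\}.$$

Then $N$ is a norm, and $N\le K'\|\cdot\|_2$ with $K'$ independent of $\varepsilon$. By (c), (d) and the bound $|\varepsilon\Phi|\le\varepsilon KM$,

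$$\begin{gathered}
N=M\text{ on }V,\qquad N\le2\text{ on }\Delta,\qquad N=1+\varepsilon f\le1+\eta\text{ on }\Delta',\\
P(x)\le\tfrac{1+\rho}2N(x)\quad\text{for }x\notin(0,\infty)^m.
\end{gathered} \tag{15}$$

*Step 3. The two-point inequality.* Let $N(x),N(y)\le1$, $z=\lambda x+\mu y$ and $t=N(x-y)$. We claim that

$$G_{N^2}(x,y;\lambda)\ge\lambda\mu\min\{\kappa t^2,\ 2\varepsilon\psi((1-5\eta)t)\}, \tag{16}$$

where $\kappa=\min\{\delta/(2K'^2),(1-\rho)/32,\eta^2\}$ does not depend on $\varepsilon$.

If $N(z)=M(z)$, then $G_{N^2}\ge G_{M^2}$, and (a) gives (16). Otherwise, after changing the signs of both $x$ and $y$ if necessary, $N(z)=P(z)$.

Suppose first that one of the two points, say $x$, lies outside $(0,\infty)^m$. If $|N(x)-N(y)|\ge t/2$, the first term of (8) gives (16). If not, then $N(x),N(y)\ge t/4$, because $N(x)+N(y)\ge t$. The convexity of $P$ and (15) give

$$\bar N-N(z)\ge\bar N-\bar P\ge\lambda(N(x)-P(x))\ge\lambda(1-\rho)t/8.$$

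The second term of (8) is then at least $\lambda(1-\rho)t^2/32$, which gives (16).

It remains to consider $x=a\hat x$ and $y=b\hat y$ with $\hat x,\hat y\in\Delta$ and, by symmetry, $0<a\le b$. Here $b\le P(y)\le1$ and $G_{N^2}\ge G_{P^2}$. If $|P(x)-P(y)|\ge\eta t$, the first term of (8) gives (16). Otherwise $b-a\le\eta t+\varepsilon Kt\le2\eta t$, and

$$t\le aN(\hat x-\hat y)+(b-a)N(\hat y)\le(1+\eta)a|\hat x-\hat y|+4\eta t.$$

Thus $a|\hat x-\hat y|\ge(1-5\eta)t$. Put $s=\lambda a+\mu b$. Then $\bar P+P(z)\ge2s$, and by (12),

$$\bar P-P(z)=\varepsilon s\,G_f(\hat x,\hat y;\lambda a/s)\ge\varepsilon\lambda\mu\frac{ab}s\psi(|\hat x-\hat y|).$$

Since $a\le b\le1$ and $\psi(t)/t^2$ is nondecreasing, (8) yields

$$G_{P^2}\ge2\varepsilon\lambda\mu a^2\psi(|\hat x-\hat y|)\ge2\varepsilon\lambda\mu\,\psi(a|\hat x-\hat y|).$$

This proves (16).

As $t\le2$, we have $\psi(t)\le\psi(2)t^2/4$. So, once $\varepsilon\psi(2)\le2\kappa$, the norm $N$ satisfies (2) with $g_0(t)=2\varepsilon\psi((1-5\eta)t)$ in place of $g$.

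*Step 4. The points.* The vectors $\xi_i=(1-\eta)v_i$ form a basis, and $N(\xi_i)\le1-\eta^2$. By (15) and (b),

$$\Gamma_{N^2}(\xi_1,\dots,\xi_m)\le2\varepsilon\Gamma_f(v_1,\dots,v_m)+O(\varepsilon^2),\qquad N(\xi_i-\xi_j)\ge(1-\eta)^2|e_i-e_j|.$$

Hence (14) gives, for small $\varepsilon$,

$$\Gamma_{N^2}(\xi_1,\dots,\xi_m)<\sum_{i<j}c_{ij}g_0(N(\xi_i-\xi_j)). \tag{17}$$

As $\varepsilon\to0$, the norm $N$ tends to $\max\{M,|\sigma|\}$. The functional defined by $2p(\xi_i)=N(\xi_i)^2$ tends to $\frac{1-\eta}2\sigma$, whose dual norm in the limit is at most $1/2$. Fix $\varepsilon$ so small that all the preceding statements hold and this functional has dual norm less than $1$.

*Step 5. Smoothing.* For $0<\zeta<1$, let $\nu$ be a probability measure on the $m\times m$ matrices with a $C^\infty$ density, supported on those $U$ for which $N(Ux-x)\le\zeta N(x)$ for all $x$. Put

$$\|x\|^2=\Big(\frac{1+\zeta}{1-\zeta}\Big)^2\int N(Ux)^2\,d\nu(U)+\zeta\|x\|_2^2.$$

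This defines a strictly convex norm. To see that it is smooth near $x\ne0$, write $x'=Wx$ with $W=I+(x'-x)x^{\mathsf T}/\|x\|_2^2$. Taking $UW$ as the variable of integration moves the dependence on $x'$ into the smooth density.

As $\zeta\to0$, the new norm tends to $N$ uniformly on bounded sets. On the support of $\nu$ we have $b_\zeta\|x\|\le N(Ux)\le\|x\|$, with $b_\zeta\to1$. Applying Step 3 to $Ux$ and $Uy$ and integrating, we obtain

$$G(x,y;\lambda)\ge\lambda\mu\big(g_0(b_\zeta\|x-y\|)+\zeta\|x-y\|_2^2\big)\qquad(\|x\|,\|y\|\le1).$$

This proves the first assertion, with $A=2\varepsilon$ and $B=(1-5\eta)b_\zeta$. The strict inequalities of Step 4 persist for small $\zeta$, which gives $\|\xi_i\|<1$ and the other two assertions. □

## 3. Main Results

We first determine all inequalities of the form (5).

**Theorem 6.** *If $(c_{ij})$ is admissible, then (5) holds for every uniformly convex space $X$, every Xu function $g$ of $X$ and all $\xi_1,\dots,\xi_m$ in its unit ball.*

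*If $(c_{ij})$ is not admissible, then (5) fails for some $m$-dimensional uniformly convex and uniformly smooth space, some Xu function of it and some basis in its unit ball. This basis can be chosen to satisfy assertion 3 of Lemma 5.*

*Proof.* The first step proves sufficiency, and the other three construct the example.

*Step 1. Admissible arrays satisfy (5).* Let $z=\sum_i\alpha_i\xi_i$, and choose $z^*\in X^*$ with $\langle z,z^*\rangle=\|z\|^2=\|z^*\|^2$. The function

$$D(x)=\|x\|^2-2\langle x,z^*\rangle+\|z\|^2$$

is nonnegative, vanishes at $z$, and differs from $\|\cdot\|^2$ by an affine function. With $u_i=\sqrt{D(\xi_i)}$, we therefore have $\Gamma(\xi_1,\dots,\xi_m)=\sum_i\alpha_iu_i^2$. By (2),

$$\lambda\mu\,g(\|\xi_i-\xi_j\|)\le G_D(\xi_i,\xi_j;\lambda)\le\lambda u_i^2+\mu u_j^2.$$

Dividing by $\lambda\mu$ and taking the infimum over $\lambda$ gives $g(\|\xi_i-\xi_j\|)\le(u_i+u_j)^2$. Thus (6) implies (5).

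*Step 2. An extremal vector.* Suppose that (6) fails. Then

$$\Lambda=\max_{u\ne0}\frac{\sum_{i<j}c_{ij}(u_i+u_j)^2}{\sum_i\alpha_iu_i^2}>1.$$

Passing to absolute values does not decrease the quotient, so there is a maximizer with $0\le u_i\le1$. It satisfies

$$\Lambda\alpha_iu_i=\sum_{j\ne i}c_{ij}(u_i+u_j).$$

The $j$th summand also occurs in the equation for the index $j$, so it is at most $\Lambda\alpha_ju_j$. Hence

$$\alpha_iu_i\le\sum_{j\ne i}\alpha_ju_j\qquad(1\le i\le m). \tag{18}$$

*Step 3. A function on the simplex.* With $t_+=\max\{t,0\}$, define

$$f(x)=\sum_i\Big(u_ix_i-\sum_{j\ne i}u_jx_j\Big)_+^2.$$

This function is convex and continuously differentiable. We have $f(e_i)=u_i^2$, and $f(\alpha_1,\dots,\alpha_m)=0$ by (18). For $i\ne j$, we also have $f(\lambda e_i+\mu e_j)=(\lambda u_i-\mu u_j)^2$. Therefore

$$\Gamma_f(e_1,\dots,e_m)=\sum_i\alpha_iu_i^2,\qquad G_f(e_i,e_j;\lambda)=\lambda\mu(u_i+u_j)^2. \tag{19}$$

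For $z=\lambda x+\mu y$, the quotient

$$\frac{G_f(x,y;\lambda)}{\lambda\mu}=\int_0^1\big\langle\nabla f(z+t(x-z))-\nabla f(z+t(y-z)),\,x-y\big\rangle\,dt$$

extends continuously to the compact set $\Delta\times\Delta\times[0,1]$. Fix $\theta\in(1/\Lambda,1)$. There is then $s\in(0,1/4)$ such that

$$G_f(x,y;\lambda)\ge\lambda\mu\,\theta(u_i+u_j)^2 \tag{20}$$

for all $\lambda$, whenever $i\ne j$ and $x,y\in\Delta$ satisfy $x_i>1-4s$ and $y_j>1-4s$. If $u_i+u_j=0$, this is just convexity.

*Step 4. A seminorm and a modulus.* Put

$$b_i=\tfrac12+su_i,\qquad|x|=\max_{i,j}(b_ix_i-b_jx_j),\qquad\psi(t)=\theta s^{-2}(t-1)_+^2.$$

These satisfy the standing assumptions of Lemma 5. Moreover, $|e_i-e_j|=b_i+b_j$, so that $\psi(|e_i-e_j|)=\theta(u_i+u_j)^2$. Since $\theta\Lambda>1$, (19) gives (13).

To check (12), let $x,y\in\Delta$ and $v=x-y$. If $|v|\le1$, convexity suffices. Otherwise choose $i\ne j$ with $|v|=b_iv_i-b_jv_j$. Then

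$$b_i(1-v_i)+b_j(1+v_j)=b_i+b_j-|v|<2s,$$

and both terms on the left are nonnegative. It follows that $|v|\le b_i+b_j$, that $x_i\ge v_i>1-4s$, and that $y_j\ge-v_j>1-4s$. Now (20) gives (12).

Lemma 5 provides the required space, Xu function and basis. In finite dimensions, strict convexity and smoothness are automatically uniform. □

We now consider an algorithm with $m-1$ families. Its data are as follows.

1. $E$ is uniformly smooth and strictly convex and has the Kadec–Klee property, $C\subset E$ is nonempty, closed and convex, and $g$ is a Xu function of $E^*$.
2. For $2\le i\le m$, the mappings $T_{i,n}:C\to E$ run cyclically through a finite family of closed quasi-ϕ-nonexpansive mappings.
3. For $2\le i\le m$, $R_{i,n}$ is the resolvent, with parameter $r_n\ge a>0$, of a bifunction taken cyclically from a finite family satisfying (A1)–(A4).
4. The intersection $\Omega$ of all the fixed point sets and equilibrium sets is nonempty.

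Starting from $x_0\in C_0=C$, define

$$\begin{aligned}
w_{1,n}&=x_n,\qquad w_{i,n}=T_{i,n}R_{i,n}x_n\quad(2\le i\le m),\\
y_n&=J^{-1}\sum_i\alpha_iJw_{i,n},\qquad\rho_n=\max\{1,\|w_{1,n}\|,\dots,\|w_{m,n}\|\},\\
d_n&=\rho_n^2\sum_{i<j}c_{ij}\,g(\|Jw_{i,n}-Jw_{j,n}\|/\rho_n),\\
C_{n+1}&=\{z\in C_n:\phi(z,y_n)\le\phi(z,x_n)-d_n\},\\
x_{n+1}&=\Pi_{C_{n+1}}x_0.
\end{aligned} \tag{21}$$

Algorithm (3) is the case $m=3$, $c_{ij}=0$.

**Theorem 7.** *If $(c_{ij})$ is admissible, then for all such data the sequence (21) is well defined and converges strongly to $\Pi_\Omega x_0$, and*

$$\sum_{n=0}^\infty d_n\le\phi(\Pi_\Omega x_0,x_0). \tag{22}$$

*If $(c_{ij})$ is not admissible, then there are such data and a starting point for which $\Omega$ is a single point that does not belong to $C_1$. One can take $\dim E=m$, the unit ball as $C$, zero bifunctions and continuous self-mappings of $C$.*

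*Proof.* In Steps 1–3 the array is admissible, and we follow the usual pattern of proof [6, 8, 14].

*Step 1. The cuts retain $\Omega$.* Each cut is an affine inequality in $z$, so $C_n$ is closed and convex. Put $z_{i,n}=R_{i,n}x_n$ and $\Gamma_n=\Gamma(Jw_{1,n},\dots,Jw_{m,n})$. For $p\in\Omega$, (9) and Lemma 2 give

$$\phi(p,y_n)\le\phi(p,x_n)-\sum_{i=2}^m\alpha_i\phi(z_{i,n},x_n)-\Gamma_n. \tag{23}$$

Theorem 6, applied to the points $Jw_{i,n}/\rho_n$, gives $d_n\le\Gamma_n$. By induction, $\Omega\subset C_n$ for all $n$.

*Step 2. The iterates converge.* Let $C_\infty=\bigcap_nC_n$ and $x^*=\Pi_{C_\infty}x_0$. Since $\phi(x_n,x_0)\le\phi(x^*,x_0)$, the sequence is bounded. Each weak cluster point lies in $C_\infty$, and it equals $x^*$ by weak lower semicontinuity and Lemma 1. Thus $x_n\rightharpoonup x^*$ and $\phi(x_n,x_0)\to\phi(x^*,x_0)$. Consequently $\|x_n\|\to\|x^*\|$, and $x_n\to x^*$.

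Also, $x_{n+1}\in C_{n+1}$ and Lemma 1 give

$$d_n\le\phi(x_{n+1},x_n)\le\phi(x_{n+1},x_0)-\phi(x_n,x_0).$$

Hence $\sum_nd_n\le\phi(x^*,x_0)$.

*Step 3. The limit is $\Pi_\Omega x_0$.* We have $\phi(x^*,y_n)\le\phi(x^*,x_n)\to0$, so $y_n\to x^*$ by Lemma 3. By (23), $\phi(z_{i,n},x_n)\to0$ and $\Gamma_n\to0$. Taking $p=y_n$ in (9) shows that $\Gamma_n=\sum_i\alpha_i\phi(y_n,w_{i,n})$. Lemma 3 now gives $z_{i,n}\to x^*$ and $w_{i,n}\to x^*$. Each mapping is closed and is used infinitely often, so it fixes $x^*$.

Along the steps at which a given bifunction $\Theta$ of the $i$th family is used, (A2) gives

$$\Theta(y,z_{i,n})\le r_n^{-1}\langle y-z_{i,n},Jz_{i,n}-Jx_n\rangle\to0.$$

Thus $\Theta(y,x^*)\le0$ for all $y\in C$, by (A4). For $y^t=ty+(1-t)x^*$ with $0<t\le1$, we get $0=\Theta(y^t,y^t)\le t\Theta(y^t,y)$, and (A3) yields $\Theta(x^*,y)\ge0$. So $x^*\in\Omega\subset C_\infty$, and $x^*=\Pi_\Omega x_0$.

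*Step 4. Failure for an inadmissible array.* Take $X$, $g$, $\xi_1,\dots,\xi_m$ and the functional $p$ from Theorem 6. Let $E=X^*$, let $C$ be its closed unit ball, and put $x_0=J^{-1}\xi_1$. Then $0\ne p\in C$, and $\phi(p,J^{-1}\xi_i)=\|p\|^2$ for every $i$. The resolvent of the zero bifunction is the identity on $C$. For $2\le i\le m$, let the $i$th family consist of the single mapping

$$T_ix=J^{-1}\big(s(x)\xi_i+(1-s(x))Jp\big),\qquad s(x)=\frac{\min\{1,\phi(p,x)/\|p\|^2\}}{1+\|x-x_0\|}.$$

This is a continuous self-mapping of $C$, with $T_ip=p$ and $T_ix_0=J^{-1}\xi_i\ne x_0$. By the convexity of $\xi\mapsto\phi(p,J^{-1}\xi)$,

$$\phi(p,T_ix)\le s(x)\|p\|^2\le\frac{\phi(p,x)}{1+\|x-x_0\|}.$$

Hence $F(T_i)=\{p\}$, $T_i$ is quasi-ϕ-nonexpansive, and $\Omega=\{p\}$. At the first step, $Jw_{i,0}=\xi_i$ and $\rho_0=1$. Since (5) fails, (9) gives

$$\phi(p,y_0)=\phi(p,x_0)-\Gamma(\xi_1,\dots,\xi_m)>\phi(p,x_0)-d_0. \tag{24}$$

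Thus $p\notin C_1$. □

The Xu functions constructed for Theorem 6 rise steeply near one distance, so one may ask whether power functions behave better. For $q\ge2$, let $\kappa_q$ be the largest number such that (5) holds with $c_{ij}=\kappa_q\alpha_i\alpha_j$ for all $m$, all weights and all points of the unit ball, whenever $g(t)=at^q$ is a Xu function of the space.

**Theorem 8.** *For every Xu function $g$ and all $\xi_1,\dots,\xi_m$ in the unit ball,*

$$\Gamma(\xi_1,\dots,\xi_m)\ge\frac12\sum_{i<j}\alpha_i\alpha_j\sum_{k=0}^\infty2^kg(2^{-k}\|\xi_i-\xi_j\|). \tag{25}$$

*Moreover, $\kappa_2=1$, and*

$$\frac1{2-2^{2-q}}\le\kappa_q<1\quad(q>2),\qquad\kappa_q=\frac1{2-2^{2-q}}\quad(q\ge10).$$

*Proof.* *Step 1. The lower bounds.* We iterate the midpoint inequality over dyadic scales, in the spirit of Lindqvist's iteration of Clarkson's inequality [15]. Let $Y_1,Y_2,\dots$ be independent random vectors with law $\sum_i\alpha_i\delta_{\xi_i}$, and let $M_n$ be the mean of the first $n$. For $0\le l\le n$, put

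$$Z_l=\frac1n\Big(\sum_{j=1}^l\frac{Y_j+Y_{n+j}}2+\sum_{j=l+1}^nY_j\Big).$$

Then $Z_0=M_n$ and $Z_n=M_{2n}$. For $l\ge1$, the vector $Z_l$ is the midpoint of $Z_{l-1}$ and the identically distributed vector obtained from it by replacing $Y_l$ with $Y_{n+l}$. Applying (2) with $\lambda=1/2$ and summing over $l$ gives

$$\mathbb E\|M_n\|^2-\mathbb E\|M_{2n}\|^2\ge\frac n4\,\mathbb Eg(\|Y_1-Y_2\|/n)=\frac n2\sum_{i<j}\alpha_i\alpha_jg(\|\xi_i-\xi_j\|/n).$$

Sum over $n=1,2,4,\dots$ and use $\mathbb E\|M_n\|^2\ge\|\sum_i\alpha_i\xi_i\|^2$. This proves (25). For $g(t)=at^q$, the series is geometric and gives $\kappa_q\ge1/(2-2^{2-q})$. In particular $\kappa_2\ge1$, and the real line shows that $\kappa_2\le1$.

*Step 2. The upper bounds.* Let $q>2$, and put

$$f(x)=\sum_i|x_i|^q,\qquad|x|=\tfrac12\big(\max_ix_i-\min_ix_i\big),\qquad\psi(t)=C_qt^q,$$

with $C_q$ from Lemma 4. For $r,a\ge0$,

$$\lambda(r+a)^q+\mu r^q-(r+\lambda a)^q\ge(\lambda-\lambda^q)a^q,$$

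because the left side is nondecreasing in $r$, by the convexity of $t^{q-1}$. Given distinct $x,y\in\Delta$, apply this to a coordinate where $x-y$ attains its maximum $a$. Apply it also, with $\lambda$ and $\mu$ exchanged, to a coordinate where $x-y$ attains its minimum $-b$. The other coordinates contribute nonnegative amounts to $G_f$, so Lemma 4 gives (12).

Let $\kappa>2/C_q$, $\alpha_i=1/m$ and $c_{ij}=\kappa/m^2$. For large $m$,

$$\Gamma_f(e_1,\dots,e_m)=1-m^{1-q}<\kappa C_q\frac{m-1}{2m}=\sum_{i<j}c_{ij}\psi(|e_i-e_j|).$$

By Lemma 5, (5) fails in some space for $A\psi(Bt)$, which is itself a Xu function of the form $at^q$. Thus $\kappa_q\le2/C_q$, and Lemma 4 completes the proof. □

*Remark 9.* We do not determine $\kappa_q$ for $2<q<10$. The formula for $q\ge10$ cannot hold throughout this range, because $\kappa_q\ge2/q$, which is larger when $2<q<3$.

To see this, put $z=\sum_i\alpha_i\xi_i$ and $v_i=z+s(\xi_i-z)$ for $0<s<1$, and let $v_i^*$ be a subgradient of $\|\cdot\|^2$ at $v_i$. Letting one weight tend to zero in (2) gives

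$$\|v_j\|^2\ge\|v_i\|^2+\langle v_j-v_i,v_i^*\rangle+g(s\|\xi_i-\xi_j\|).$$

Multiply by $\alpha_i\alpha_j$ and sum over $i$ and $j$. The convex function $\Psi(s)=\sum_i\alpha_i\|v_i\|^2$ then satisfies $s\Psi'(s)\ge2\sum_{i<j}\alpha_i\alpha_jg(s\|\xi_i-\xi_j\|)$ almost everywhere. For $g(t)=at^q$, integration gives the claim.

## 4. Deduced Theorems

If the remainders are attached to the edges of a graph, then the best constant depends only on its clique number, that is, the largest number of pairwise adjacent vertices.

**Corollary 10.** *Let $\mathcal G$ be a graph on $\{1,\dots,m\}$ with clique number $\omega\ge2$. For every uniformly convex space, every Xu function $g$, all weights and all points of the unit ball,*

$$\Big\|\sum_i\alpha_i\xi_i\Big\|^2\le\sum_i\alpha_i\|\xi_i\|^2-\frac{\omega}{2(\omega-1)}\sum_{ij\in\mathcal G}\alpha_i\alpha_jg(\|\xi_i-\xi_j\|). \tag{26}$$

*For each $\mathcal G$, the constant is best possible. In particular, the constant $1$ is valid if and only if $\mathcal G$ contains no triangle.*

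*Proof.* Here (6) is a weighted form of the known bound for the signless Laplacian in terms of the clique number [16, 17]. We verify it by the method of Motzkin and Straus [18]. Fix $u$, and choose a minimizer on $\Delta$ of

$$H(\alpha)=\sum_i\alpha_iu_i^2-\frac{\omega}{2(\omega-1)}\sum_{ij\in\mathcal G}\alpha_i\alpha_j(u_i+u_j)^2$$

with the smallest possible support. If two vertices $i,j$ of the support were nonadjacent, then $H$ would be affine in the direction $e_i-e_j$, and one of them could be removed without increasing $H$. So the support is a clique, of order $l\le\omega$. If $l=1$, then $H\ge0$. If $l\ge2$, two applications of the Cauchy–Schwarz inequality give

$$\begin{aligned}
\sum_{i<j}\alpha_i\alpha_j(u_i+u_j)^2&=\sum_i\alpha_iu_i^2+\Big(\sum_i\alpha_iu_i\Big)^2-2\sum_i\alpha_i^2u_i^2\\
&\le\sum_i\alpha_iu_i^2+\Big(1-\frac2l\Big)\Big(\sum_i\alpha_iu_i\Big)^2\le\Big(2-\frac2l\Big)\sum_i\alpha_iu_i^2,
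\end{aligned}$$

and again $H\ge0$.

With any larger constant, (6) fails for $u=(1,\dots,1)$ and positive weights close to the uniform distribution on a largest clique. Both assertions now follow from Theorem 6. □

Taking $m=3$, we obtain the answer to the question about (4).

**Corollary 11.** *Let $\alpha,\beta,\gamma>0$ have sum $1$. For these weights, the array $(c_{12},c_{13},c_{23})=(\alpha\beta,\alpha\gamma,0)$ is admissible, and it ceases to be so if any entry is increased.*

*In particular, for each $\varepsilon>0$ there are an instance of Theorem PK on the unit ball of a three-dimensional space $E$, with continuous self-mappings, and a Xu function $g$ of $E^*$, for which (4) becomes false at $n=0$ when*

$$\varepsilon\,g(\|JT_nK_nx_n-JS_nR_nx_n\|)$$

*is subtracted from its right side.*

*Proof.* Admissibility was shown in the proof of Corollary 10, since a path has no triangle. For $u=(1-\alpha,\alpha,\alpha)$, both sides of (6) equal $\alpha(1-\alpha)$. All the sums $u_i+u_j$ are positive, so increasing any entry violates (6). The last assertion is (24). □

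## 5. Some Applications

*5.1. Application to Hilbert Spaces.* The following elementary statement shows what changes when one passes from Hilbert spaces to Theorem 6.

**Corollary 12.** *In a nonzero Hilbert space, (5) holds with $g(t)=t^2$ for all points if and only if*

$$\sum_{i<j}c_{ij}(u_i-u_j)^2\le\sum_i\alpha_iu_i^2\qquad\text{for all }u\in\mathbb R^m. \tag{27}$$

*If the pairs with $c_{ij}>0$ form a bipartite graph, then (27) implies (5) on the unit ball of every uniformly convex space, for every Xu function.*

*Proof.* In a Hilbert space, $\Gamma=\sum_i\alpha_i\|\xi_i-z\|^2$, where $z=\sum_i\alpha_i\xi_i$. So (27), applied to each coordinate of the vectors $\xi_i-z$, gives (5). Conversely, take $\xi_i=u_ie$ for a unit vector $e$, and use $\Gamma\le\sum_i\alpha_iu_i^2$. For a bipartite graph, changing the sign of $u$ on one class turns (27) into (6). □

*5.2. Application to Lebesgue Spaces.* For $1<p\le2$, the space $L^p$ satisfies

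$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2(p-1)\|y\|^2;$$

see [19]. This is (2) with $\lambda=1/2$ and $g(t)=(p-1)t^2$, which is all that the proof of (25) uses. By homogeneity and (23), we obtain the following result.

**Corollary 13.** *For $1<p\le2$ and all $\xi_1,\dots,\xi_m\in L^p$,*

$$\Big\|\sum_i\alpha_i\xi_i\Big\|^2\le\sum_i\alpha_i\|\xi_i\|^2-(p-1)\sum_{i<j}\alpha_i\alpha_j\|\xi_i-\xi_j\|^2.$$

*Hence, if $E^*=L^p$ and $g(t)=(p-1)t^2$, the third remainder can be subtracted in (4) with its full coefficient $\beta\gamma$.*

*Remark 14.* Our results compare with those of [3, 4, 6] as follows.

(a) The inequalities with one remainder in [3, 4], for finitely many points, and with two remainders in [6] are special cases of Theorem 6. By Corollary 10, all pairs can be subtracted at once after $g$ is replaced by $g/2$, and no larger factor works for every number of points.

(b) The negative statements concern a prescribed Xu function. The spaces that prove them depend on the weights and on the array.

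(c) Theorem 7 concerns cuts of the form (21). Its convergence proof applies to any depths $0\le d_n\le\Gamma_n$. Theorem 6 identifies the combinations of pairwise residuals that always lie in this range, and (22) bounds their sum without uniform convexity of $E$.

## References

[1] H. K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Analysis*, vol. 16, pp. 1127–1138, 1991.

[2] C. Zălinescu, "On uniformly convex functions," *Journal of Mathematical Analysis and Applications*, vol. 95, pp. 344–374, 1983.

[3] Y. J. Cho, H. Zhou, and G. Guo, "Weak and strong convergence theorems for three-step iterations with errors for asymptotically nonexpansive mappings," *Computers & Mathematics with Applications*, vol. 47, pp. 707–717, 2004.

[4] S. S. Chang, J. K. Kim, and X. R. Wang, "Modified block iterative algorithm for solving convex feasibility problems in Banach spaces," *Journal of Inequalities and Applications*, Article ID 869684, 2010.

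[5] L. R. Williams and J. H. Wells, "$L^p$ inequalities," *Journal of Mathematical Analysis and Applications*, vol. 64, pp. 518–529, 1978.

[6] P. Phuangphoo and P. Kumam, "A new hybrid projection algorithm for system of equilibrium problems and variational inequality problems and two finite families of quasi-ϕ-nonexpansive mappings," *Abstract and Applied Analysis*, 2013.

[7] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, pp. 276–286, 2008.

[8] H. Zegeye and N. Shahzad, "A hybrid scheme for finite families of equilibrium, variational inequality and fixed point problems," *Nonlinear Analysis*, vol. 74, pp. 263–272, 2011.

[9] G. Marino and H. K. Xu, "Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 329, pp. 336–346, 2007.

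[10] I. Cioranescu, *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems*, Kluwer Academic, Dordrecht, 1990.

[11] Y. I. Alber, "Metric and generalized projection operators in Banach spaces: properties and applications," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 15–50, Dekker, New York, 1996.

[12] W. Takahashi and K. Zembayashi, "Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces," *Nonlinear Analysis*, vol. 70, pp. 45–57, 2009.

[13] S. Kamimura and W. Takahashi, "Strong convergence of a proximal-type algorithm in a Banach space," *SIAM Journal on Optimization*, vol. 13, pp. 938–945, 2002.

[14] Y. Kimura and W. Takahashi, "On a hybrid method for a family of relatively nonexpansive mappings in a Banach space," *Journal of Mathematical Analysis and Applications*, vol. 357, pp. 356–363, 2009.

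[15] P. Lindqvist, "On the equation $\operatorname{div}(|\nabla u|^{p-2}\nabla u)+\lambda|u|^{p-2}u=0$," *Proceedings of the American Mathematical Society*, vol. 109, pp. 157–164, 1990.

[16] N. M. M. de Abreu and V. Nikiforov, "Maxima of the $Q$-index: graphs with bounded clique number," *Electronic Journal of Linear Algebra*, vol. 26, pp. 121–130, 2013.

[17] B. He, Y. L. Jin, and X. D. Zhang, "Sharp bounds for the signless Laplacian spectral radius in terms of clique number," *Linear Algebra and Its Applications*, vol. 438, pp. 3851–3861, 2013.

[18] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canadian Journal of Mathematics*, vol. 17, pp. 533–540, 1965.

[19] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Inventiones Mathematicae*, vol. 115, pp. 463–482, 1994.
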